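# CLS- and PLS-hardness of computing stationary points of orthogonal Procrustes problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 65K05, 68Q17, 90C26, 90C60

**Keywords:** Procrustes problem; Stiefel manifolds; Stationary points; Total search problems

**Abstract.** Iterative methods for minimizing $\|AXC-B\|_F$ on a Stiefel manifold guarantee only stationarity. We show that this goal is already hard in the worst case. For $C=I$, with data and tolerance written in binary, computing any approximate stationary point is CLS-hard, and it is CLS-complete on an explicit class of data. With both weights the problem is PLS-complete, and it is PLS-hard to locate a stationary point within $1/3$ in every entry. As an application, for $C=I$ it is PLS-hard to locate a local minimizer within $1/4$ in every entry.

## 1. Introduction

Least squares fitting with orthogonality constraints arises in factor analysis, shape analysis and rigid body motion. Its standard form is the weighted orthogonal Procrustes problem

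$$\begin{aligned}&\text{minimize}&&f(X)=\|AXC-B\|_F^2\\&\text{s.t.}&&X\in\Omega=\{X\in\mathbb R^{m\times n}\mid X^TX=I\}.\end{aligned}\tag{1}$$

When $C=I$ and $m=n$, one singular value decomposition solves (1) [2]. When $C=I$ and $m>n$ the problem is called unbalanced, and it is treated iteratively [3–5]. Francisco and Viloche Bazán [1] carried the nonmonotone spectral projected gradient method from convex sets to closed sets, proved that its accumulation points are stationary, and applied it to (1). They singled out the unbalanced problem with $C=I$ as a challenge. Later work sharpened the stationarity guarantee [6] and bounded the work of Riemannian descent methods by a polynomial in $1/\varepsilon$, where $\varepsilon$ is the tolerance [7]. In this paper we ask whether some method can reach a stationary point in time polynomial in $\log(1/\varepsilon)$, as the singular value decomposition does in the balanced case.

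Global minimization is NP-hard for general quadratics on $\Omega$ [8] and, by a recent theorem of Shu [9], for the unbalanced problem; see [10] for a tractable regime. These results do not answer our question, since a problem with a hard minimum may have many obvious stationary points.

The appropriate complexity classes are those of problems that always have a solution. They are PLS, the class of discrete local search [11], and its subclass CLS, the class of gradient descent on polytopes, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [12]. Under cryptographic assumptions, neither is solvable in polynomial time [16]. The closest earlier results are those of Fearnley, Goldberg, Hollender and Savani [13], who proved CLS-completeness for KKT points of quadratic programs on a box, and of Hollender and Zampetakis [14], who proved PLS-completeness for stationary points of smooth functions given by programs. Second-order points of such functions are treated in [15]. Our reductions start from [13] and [14].

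We prove the following for rational data and tolerances written in binary.

- For $C=I$, computing an $\varepsilon$-stationary point is CLS-hard. It is CLS-complete on the class (3) below (Theorem 2).
- With both weights, computing an $\varepsilon$-stationary point is PLS-complete, already for $m=n$. It is also PLS-hard to approximate a stationary point within $1/3$ in every entry (Theorem 3).
- For $C=I$, it is PLS-hard to approximate, within $1/4$ in every entry, either a local minimizer or a stationary point no worse than a given starting point (Theorem 4). The latter kind of point is what the algorithm of [1] guarantees.

In the first two statements any stationary point is accepted, including saddles and maximizers. This is the main difficulty. Each column that a reduction holds in place can also be stationary at the opposite end of its range, so there are exponentially many families of stationary points, and every one of them must encode the same hard instance. For $C=I$ we achieve this by prescribing values and derivatives of a matrix secular function. Secular equations for the unbalanced problem go back to Eldén and Park [3], and our elimination of nondegenerate variables is the classical Lyapunov–Schmidt reduction.

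Section 2 gives definitions, upper bounds and a model problem. Section 3 treats the unbalanced problem. Section 4 deals with the weighted problem and with local minimizers, and Section 5 contains conclusions.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The inner product is $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$, and $e_k$ is a coordinate vector.

## 2. Preliminaries and model problem

**Definition 1.** For a polynomial $f$ on $\mathbb R^{m\times n}$, let $R_f(X)=\nabla f(X)X^T-X\nabla f(X)^T$. A matrix $X$ is *$\varepsilon$-stationary* for $f$ if $\|X^TX-I\|\le\varepsilon$ and $\|R_f(X)\|\le\varepsilon$.

The $0$-stationary points are the usual stationary points. On $\Omega$, the stopping criterion [1, (14)] lies between $\|R_f\|$ and $\sqrt2\|R_f\|$. Adding a function of $X^TX$ to $f$ does not change $R_f$.

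**Conventions.** Let $\ell$ be the encoding length of the data of a construction, including the parameters already fixed. We write $O(1)$ for a quantity bounded by $2^{\mathrm{poly}(\ell)}$, and $O(\delta)$ for $\delta\cdot O(1)$. These bounds never depend on a parameter that has yet to be fixed. Hence a "small" parameter can always be chosen with polynomially many bits, and each reduction makes a bounded number of such choices.

Intermediate coefficients may be real numbers of size $O(1)$ that can be computed to $b$ bits in time $\mathrm{poly}(\ell,b)$. The final data are rounded, which changes $R_f$ near $\Omega$ by as little as we wish.

**Definition 2.** A point $x$ is an *$\varepsilon$-KKT point* of $p$ on $[-1,1]^d$ if, for every $i$, we have $|x_i|\le1+\varepsilon$ and

$$x_i>-1+\varepsilon\ \Rightarrow\ \partial_ip(x)\le\varepsilon,\qquad x_i<1-\varepsilon\ \Rightarrow\ \partial_ip(x)\ge-\varepsilon.$$

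Rounding the coordinates that lie within $\varepsilon$ of $\pm1$ gives an $O(\varepsilon)$-KKT point in the usual sense. Besides the identity $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, we use three known results.

**Theorem 1.**

(a) [13] *Computing an $\varepsilon$-KKT point of a quadratic polynomial on a box is CLS-hard.*

(b) [14, Lemma 2 and its proof] *Computing $\theta$ with $\|\nabla\varphi(\theta)\|\le\varepsilon$ is PLS-hard for functions $\varphi:\mathbb R^2\to\mathbb R$ with the following properties. They are $2\pi$-periodic in each variable; $\varphi$, $\nabla\varphi$ and the Lipschitz constant of $\nabla\varphi$ are $O(1)$; and $\varphi,\nabla\varphi$ can be evaluated to any number of bits in polynomial time.*

(c) [17, Proposition 2.2] *For $O(1)$-Lipschitz self-maps $g$ of a box that can be evaluated to any number of bits in polynomial time, computing $x$ with $\|g(x)-x\|\le\varepsilon$ is in PPAD.*

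In (b) we have rescaled the periodic instances built in [14].

For $C=I$, put $H=A^TA$ and $G=A^TB$. Up to a constant, the objective is

$$q(X)=\mathrm{Tr}(X^THX)-2\langle G,X\rangle.$$

If $X$ is $\tau$-stationary and $\Lambda$ is the symmetric part of $X^T(HX-G)$, then multiplying $R_q(X)$ by $X$ gives

$$HX-X\Lambda=G+O(\tau),\qquad X^TX=I+O(\tau).\tag{2}$$

Let $P$ be the orthogonal projector onto the range of $G$. We shall consider the class of data with

$$\operatorname{rank}G=n,\qquad \|PH(I-P)\|_2\le\tfrac12\sigma_{\min}(G).\tag{3}$$

If $G$ has rank $n$ and $PH(I-P)=0$, the polar factor of $G$ is stationary. Thus (3) is a neighborhood of an explicitly solvable case.

**Lemma 1.** *Computing an $\varepsilon$-stationary point of (1) is in PLS. For $C=I$ and data satisfying (3), it is in CLS.*

**Proof.** Let $L$ bound $\|\nabla f\|$ on $\Omega$ and the Lipschitz constant of $\nabla f$. For $X\in\Omega$, let $X^+$ be the polar factor of $W=X-\nabla f(X)/(2L)$, and put $\Delta=X^+-X$. This is a step of the kind used in [1].

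Since $X^+$ is a nearest point of $\Omega$ to $W$, we have $\langle\nabla f(X),\Delta\rangle+L\|\Delta\|^2\le0$. Since $W(X^+)^T$ is symmetric and $\|W\|_2\le3/2$, we have $\|R_f(X)\|\le6L\|\Delta\|$. Therefore

$$f(X^+)\le f(X)-\tfrac L2\|\Delta\|^2\le f(X)-\|R_f(X)\|^2/(72L).$$

Take as states the matrices with entries in $2^{-b}\mathbb Z$ and $\|X^TX-I\|\le2^{-b/2}$, with cost $f$. The neighbor of a state is obtained by projecting onto $\Omega$, taking this step and rounding. A state that its neighbor does not improve is $O(2^{-b/4})$-stationary. This proves membership in PLS.

Now assume (3), with $m>n$ since the other case is explicit. Put $\sigma=\sigma_{\min}(G)$ and $c=\sigma/(32(\sigma+\|H\|_2))$. Choose orthonormal coordinates with $G=\binom{G_1}{0}$ and $G_1$ square. On the convex set $\mathcal B=\{Z\mid\|Z\|_2^2\le1-c^2\}$, define $S=(I-Z^TZ)^{1/2}$, $X(Z)=\binom SZ$ and

$$F(Z)=\min_{U^TU=I}q(X(Z)U)=\mathrm{Tr}(X(Z)^THX(Z))-2\,\mathrm{Tr}(SG_1G_1^TS)^{1/2}.$$

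The first two derivatives of $F$ are $O(1)$. Apply Theorem 1(c) to the projected gradient map of $F$, extended to a box by projection onto $\mathcal B$. We obtain $Z\in\mathcal B$ with $\langle\nabla F(Z),Z'-Z\rangle\ge-\tau$ for all $Z'\in\mathcal B$, where $\tau$ is as small as we wish.

Let $\sin\theta$ be the largest singular value of $Z$, with right singular vector $w$. Vary this singular value alone. Operator monotonicity gives $(SG_1G_1^TS)^{1/2}\succeq\sigma S$, so

$$\frac{\partial F}{\partial\theta}\ge-4\|H\|_2\cos\theta-\sigma+2\tan\theta\;w^T(SG_1G_1^TS)^{1/2}w\ge2\sigma\sin\theta-\sigma-4\|H\|_2\cos\theta.$$

If $\cos\theta\le2c$, this is at least $\sigma/2$, and decreasing $\theta$ contradicts the choice of $Z$. Hence $Z$ is at distance $1/O(1)$ from the boundary of $\mathcal B$, and $\nabla F(Z)=O(\tau)$. The pair $(Z,U)$ parametrizes $\Omega$ locally, and the inverse map has derivative $O(1)$. So $X(Z)U$, with the minimizing $U$, is $O(\tau)$-stationary. The problem is thus in PPAD as well as in PLS. □

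Next we remove box constraints without creating stationary points.

**Lemma 2.** *Let $p$ be a polynomial of degree at most four on $\mathbb R^d$ and let $0<\varepsilon<1/2$. One can compute $\eta,\tau>0$ and a quartic polynomial $F(v)$ on some $\mathbb R^{d'}$, whose first $d$ variables are denoted by $x$, such that:*

(i) *$\langle\nabla F(v),v\rangle\ge\frac18\sum_iv_i^4-d'$ for all $v$;*

(ii) *if $\|g\|_\infty\le2$ and $\|\nabla F(v)+\eta(g,0)\|_\infty\le\tau$, then $x$ is an $\varepsilon$-KKT point of $p+\langle g,\cdot\rangle$;*

(iii) *if $p$ is quadratic, the quartic part of $F$ is $\frac14\sum_iv_i^4$.*

**Proof.** The variables are $z_{i,k}$ for $1\le i\le d$ and $0\le k\le K$, with $z_{i,0}=x_i$. Thus $d'=d(K+1)$. Put $z_{i,K+1}=0$ and

$$r_{i,k}=z_{i,k}^2-z_{i,k+1},\qquad\eta=2^{-K},\qquad F=\tfrac14\sum_{i,k}r_{i,k}^2+\eta p(x).$$

Statement (iii) is clear. A polynomially large $K$ ensures that

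- $\eta|\langle\nabla p(x),x\rangle|\le\frac18(1+\sum_ix_i^4)$ for all $x$;
- $\eta(\|\nabla p(x)\|_\infty+2)\le\varepsilon/4$ whenever $\|x\|_\infty\le3d'$;
- $2^K(1-\varepsilon)^{2^K}\le\eta\varepsilon/2$.

The radial derivative of $\frac14(a^2-b)^2$ is $a^4-\frac32a^2b+\frac12b^2\ge\frac12a^4-\frac58b^2$. Summing and using $\frac58b^2\le\frac14b^4+\frac12$ gives (i).

Under the hypothesis of (ii) we have $\|\nabla F\|_\infty\le1$, so (i) gives $\|v\|_\infty\le3d'$. Fix $i$, drop it from the notation, and put $q=\partial_ip+g_i$. Then

$$r_{k-1}=2z_kr_k+O(\tau)\quad(1\le k\le K),\qquad z_0r_0+\eta q=O(\tau).\tag{4}$$

The first relation gives $z_k(1+2r_k)=z_{k-1}^2+O(\tau)$. Starting from $r_K=z_K^2\ge0$, downward induction yields $z_k\ge-O(\tau)$ and $r_{k-1}\ge-O(\tau)$ for $k\ge1$. Each step multiplies the error by a polynomial in $d'$, so the constants remain $O(1)$. In particular, $|z_{k+1}|\le z_k^2+O(\tau)$.

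If $|z_0|\le1-\varepsilon$, then $|z_k|\le(1-\varepsilon)^{2^k}+O(\tau)$. Hence $|r_0|\le2^Kz_K^2+O(\tau)$, and $|q|\le\varepsilon$. If $|z_0|>1-\varepsilon$, then $r_0\ge-O(\tau)$ and (4) give $q\operatorname{sign}z_0\le\varepsilon$.

Finally, suppose $|z_0|>1+\varepsilon$. Then $r_0\le\varepsilon$ by (4). The inequalities $|z_k|\ge1+\varepsilon$ and $r_k\le\varepsilon$ imply $z_{k+1}=z_k^2-r_k\ge1+\varepsilon$, and then $r_{k+1}\le\varepsilon$ by (4). For $k=K$ they contradict $r_K=z_K^2$. □

Our model problem is to compute $x$ with $\|\nabla\Phi(x)\|\le\varepsilon$, where

$$\Phi(x)=\tfrac14\|x\|^4+\sum_{k=1}^r(a_k^Tx)^3+x^TQx+b^Tx,\qquad x\in\mathbb R^d,\quad Q=Q^T.\tag{5}$$

**Lemma 3.** *The model problem is CLS-hard.*

**Proof.** By Theorem 1(a) and Lemma 2, it is CLS-hard to make the gradient of $F(u)=\frac14\sum u_i^4+c(u)$ small, where $\deg c\le3$. Let $\pi(u)=(u_iu_j)_{i<j}$, so that $\sum u_i^4=\|u\|^4-2\|\pi(u)\|^2$. For large $T$, put

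$$\Phi(u,w)=\tfrac14(\|u\|^2+\|w\|^2)^2+\tfrac12T^2\|w\|^2-T\langle w,\pi(u)\rangle+c(u).$$

Every cubic monomial is a sum of at most four cubes of linear forms, so $\Phi$ has the form (5) up to a constant.

Suppose $\|\nabla\Phi\|\le1/T$. Put $\rho=\|u\|^2+\|w\|^2$ and $\theta=T^2/(\rho+T^2)\le1$. Then $Tw=\theta\pi(u)+O(T^{-2})$, and

$$\rho u-\tfrac\theta2\nabla\|\pi(u)\|^2+\nabla c(u)=O((1+\|u\|)/T).$$

The inner product of the first two terms with $u$ is $\rho\|u\|^2-2\theta\|\pi(u)\|^2\ge\sum u_i^4$. Thus $u=O(1)$. It follows that $w=O(1/T)$, $\theta=1-O(T^{-2})$ and $\nabla F(u)=O(1/T)$. □

## 3. Complexity analysis of the unbalanced problem

The main result of this section is the following.

**Theorem 2.** *For $C=I$, computing an $\varepsilon$-stationary point of (1), with $\varepsilon$ given in binary, is CLS-hard. This holds even if $A$ is symmetric, $\|A-I\|_2\le1/100$, and (3) is satisfied. On the class (3) the problem is CLS-complete.*

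The proof rests on two technical lemmas. The first locates all approximate stationary points of a base instance. The second shows that one perturbation of this instance reproduces (5) near every one of them.

### 3.1. The base instance

Fix an instance of (5). Let $n=r+1$, number the columns $0,\dots,r$, and put $D=\operatorname{diag}(0,1,\dots,r)$. Let $h_1,\dots,h_{6n}$ be the numbers $\pm i/(30n)$ for $1\le i\le3n$, ordered so that $0<h_1<h_2$. Define

$$\mu(\lambda)=\lambda+\sum_i\frac{w}{\lambda-h_i},\qquad \frac1w=\sum_i\frac1{(1-h_i)^2}.$$

The function $\mu$ is odd, $\mu'(\pm1)=0$, and $\kappa=\mu''(1)$ lies in $[1,3]$. Since $6nw\ge0.81$, we have $\mu'<-1$ on $[-\frac12,\frac12]$ away from the poles. Also $\mu''>0$ on $[\frac12,\infty)$, with an absolute positive lower bound on $[\frac12,2]$.

For a small $\zeta>0$, put $c_k=1+\zeta k$ and

$$\mu_k(\lambda)=\mu(\lambda)-\mu'(c_k)\frac{(\lambda^2-c_k^2)\,\omega(\lambda)}{2c_k\,\omega(c_k)},\qquad\omega(\lambda)=\frac{\lambda}{(\lambda^2-h_1^2)(\lambda^2-h_2^2)}.$$

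These functions are odd, $\mu_0=\mu$, and

$$\mu_k'(\pm c_k)=0,\qquad\mu_k(\pm c_k)=\mu(\pm c_k).\tag{6}$$

The first identity gives column $k$ two stationary positions. The second will make its effect on column $0$ the same in both. Write

$$M_0(\lambda)=\operatorname{diag}(\mu_0(\lambda),\dots,\mu_r(\lambda))=\lambda I+\sum_i\frac{W_i^0}{\lambda-h_i},\qquad W_i^0=wI+O(\zeta).$$

For $s=\pm1$ and $x=O(1)$, Taylor's formula gives

$$sM_0(s(1+\zeta x))=\mu(1)I+\kappa\zeta^2\big(\tfrac12x^2I-xD+D^2\big)+O(\zeta^3).\tag{7}$$

The first two $x$-derivatives of the remainder are also $O(\zeta^3)$. Together with $\mu_0'(\pm1)=0$, this shows that $M_0'(\pm1)\preceq0$.

The unknown $X$ consists of $6n$ blocks $X_i\in\mathbb R^{n\times n}$ and two blocks $X_+,X_-\in\mathbb R^{d\times n}$, stacked vertically. The base data are

$$H^0=\operatorname{diag}(h_1I_n,\dots,h_{6n}I_n,\,I_d,\,-I_d),\qquad G_i^0=(W_i^0)^{1/2},\qquad G^0_\pm=0.$$

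**Lemma 4.** *One can fix $\zeta$ so that the following holds for all small $\tau$. If $X$ and a symmetric $\Lambda$ satisfy (2) for $(H^0,G^0)$, then $X_\pm=O(\tau^{1/3})$ and*

$$\Lambda=e^{\Theta}\operatorname{diag}(s_0c_0+z_0,\dots,s_rc_r+z_r)\,e^{-\Theta},$$

*where $s_k=\pm1$, the matrix $\Theta$ is antisymmetric, and $(\Theta,z)=O(\tau^{2/3})$.*

**Proof.** Let $(\lambda_k,u_k)$ be orthonormal eigenpairs of $\Lambda$, and put $V=\binom{X_+}{X_-}$. We have $X_i(h_iI-\Lambda)=G_i^0+O(\tau)$, with $\|X_i\|_2\le2$ and $W_i^0\succeq\frac w2I$. So $|h_i-\lambda_k|^{-1}=O(1)$ and $X_iu_k=G_i^0u_k/(h_i-\lambda_k)+O(\tau)$. Substitution in $X^TX=I+O(\tau)$ yields

$$u_k^TM_0[\lambda_k,\lambda_l]u_l=\langle Vu_k,Vu_l\rangle+O(\tau),\tag{8}$$

where $M_0[\cdot,\cdot]$ is the divided difference.

The last two blocks of (2) give $\|Vu_k\|\cdot\big||\lambda_k|-1\big|=O(\tau)$. Since $M_0'\preceq I$ everywhere and $M_0'(\pm1)\preceq0$, relation (8) gives $\|Vu_k\|^2\le O(||\lambda_k|-1|)+O(\tau)$. Hence $V=O(\tau^{1/3})$. The left side of (8) is therefore $O(\tau^{2/3})$, and we may assume that it is at most $\zeta^3$ in modulus.

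Taking $k=l$ gives $\mu'(\lambda_k)=O(\zeta)$. So $\lambda_k=s_k(1+\zeta x_k)$ with $s_k=\pm1$ and $x_k=O(1)$. Now (7) and (8) give

$$\begin{aligned}u_k^TDu_l&=x_k\langle u_k,u_l\rangle+O(\zeta)&&\text{if }s_k=s_l,\\2u_k^TD^2u_l&=(x_k+x_l)u_k^TDu_l+O(\zeta)&&\text{if }s_k\ne s_l.\end{aligned}$$

For $s_k\ne s_l$, the first line implies

$$u_k^TD^2u_l=\sum_j(u_k^TDu_j)(u_j^TDu_l)=(x_k+x_l)u_k^TDu_l+O(\zeta).$$

Comparison with the second line shows that $u_k^TD^2u_l=O(\zeta)$. Thus $S=\sum_ks_ku_ku_k^T$ commutes with $D^2$ up to $O(\zeta)$. The diagonal entries of $D^2$ are distinct integers, so $S$ is diagonal up to $O(\zeta)$, and it commutes with $D$ to the same accuracy. Consequently $Du_k=x_ku_k+O(\zeta)$ for every $k$. After reordering the eigenvectors and changing their signs, we have $u_k=e^\Theta e_k$ with $\Theta=O(\zeta)$, and $x_k=k+O(\zeta)$.

It remains to improve this estimate. Consider $\mathcal D_0=\sum_ku_k^TM_0(\lambda_k)u_k$ as a function of $(\Theta,x)$. Its gradient is $O(\tau^{2/3})$ by (8), and by (6) the gradient vanishes at the center $\Theta=0$, $x_k=k$. By (7), throughout an $O(\zeta)$-ball about the center, the Hessian of $\mathcal D_0/(\kappa\zeta^2)$ is within $O(\zeta)$ of the diagonal matrix with entries

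$$s_k\ \text{ for }x_k,\qquad 2(l-k)(s_kl-s_lk)\ \text{ for }\Theta_{lk},\ k<l.\tag{9}$$

These are nonzero integers. So the distance to the center is $O(\zeta^{-2}\tau^{2/3})$. We now fix $\zeta$ and absorb it in the constants. □

### 3.2. The perturbed instance

For $k\ge1$ put $\chi_k=\mu_k(1)-\mu(1)$. By (7), both $\chi_k$ and $\mu'(c_k)$ are positive, with reciprocals $O(1)$. Let $\gamma>0$ be small, and set

$$\delta=\gamma^4,\qquad\nu_k=-\frac{2\gamma\chi_k^3}{\kappa\,\mu'(c_k)}.$$

For $\sigma=\pm1$, replace the last two blocks of the data by

$$H_\sigma=\sigma\Big(I+\gamma^2\sum_{k\ge1}\frac{a_ka_k^T}{\chi_k}-\frac{2\delta^2}\kappa Q\Big),\qquad G_\sigma=\Big[\frac{\sigma\delta^3}{\kappa}b,\ \gamma a_1,\dots,\gamma a_r\Big].\tag{10}$$

Put $T_\sigma(\lambda)=G_\sigma^T(\lambda I-H_\sigma)^{-1}G_\sigma$. We choose new residues in $M(\lambda)=\lambda I+\sum_iW_i/(\lambda-h_i)$ by two requirements.

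**H1.** At $\lambda=\sigma$, the function $M+T_{-\sigma}$ has the same value and first two derivatives as $M_0$.

**H2.** At $\lambda=\pm c_k$ with $k\ge1$, the function $\widehat M=M+T_++T_-$ satisfies

$$\widehat M=M_0+\tfrac12\mu_k''\nu_k^2\,e_0e_0^T,\qquad\widehat M'=M_0'+\tfrac12\mu_k''\nu_k(e_0e_k^T+e_ke_0^T),\qquad\widehat M''=M_0''.$$

For each entry of $M-M_0$ these are $6n$ Hermite conditions. The numerator of that entry over $\prod_i(\lambda-h_i)$ is an arbitrary polynomial of degree less than $6n$, so the solution exists and is unique. The matrix of this linear system is rational, of polynomial encoding length, and independent of $\gamma$. The right sides are symmetric and $O(\gamma)$. Hence $W_i=W_i^0+O(\gamma)$ is positive definite.

We keep the blocks $h_iI_n$ and set $G_i=W_i^{1/2}$. The resulting data satisfy $(H,G)=(H^0,G^0)+O(\gamma)$.

Fix signs $s_0,\dots,s_r$ and write $\sigma=s_0$. For $\xi=(\Theta,z)$ put $u_k=e^\Theta e_k$, $\lambda_k=s_kc_k+z_k$ and

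$$\mathcal D(\xi)=u_0^T(M+T_{-\sigma})(\lambda_0)u_0+\sum_{k\ge1}u_k^T\widehat M(\lambda_k)u_k.$$

**Lemma 5.** *For $(t,\rho)\in\mathbb R^n\times\mathbb R$ in a ball of radius $1/O(1)$ about the origin, the function*

$$\xi\mapsto\mathcal D(\xi)-\rho z_0-2\langle t,u_0\rangle\tag{11}$$

*has exactly one critical point in a ball of radius $1/O(1)$ about $\xi=0$. Every point of this ball with gradient $O(\tau)$ is within $O(\tau)$ of it. The critical value is*

$$E(t,\rho)=E(0)-2t_0-\frac{\sigma\rho^2}{2\kappa}-\sigma\sum_{k\ge1}\frac{t_k^2}{\chi_k}-\frac{2\sigma\gamma}\kappa\sum_{k\ge1}t_k^3+E_1+E_2+E_3.\tag{12}$$

*Here $E_1$ is a cubic form in $t_1,\dots,t_r$ with coefficients $O(\gamma^3)$. The cubic form $E_2$ has coefficients $O(1)$, and each of its monomials contains $t_0$ or $\rho$. Finally, $\nabla E_3=O(\|(t,\rho)\|^3)$.*

The point of the lemma is that the displayed nonconstant terms of (12) do not depend on $s_1,\dots,s_r$.

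**Proof.** In a ball of radius $1/O(1)$, the derivatives of $\mathcal D$ up to any fixed order are $O(1)$. By H1, H2 and (6), $\nabla\mathcal D(0)=0$.

Put $\theta_k=\Theta_{k0}$. To first order, the $k$th entry of $u_0$ is $\theta_k$ and the zeroth entry of $u_k$ is $-\theta_k$. The values of $M_0$ therefore contribute to the coefficient of $\theta_k^2$ the amount

$$[\mu_k(\sigma)-\mu(\sigma)]+[\mu(s_kc_k)-\mu_k(s_kc_k)]=\sigma\chi_k,$$

by (6). The corrections in H2 complete a square, and the quadratic part of $\mathcal D$ is

$$\tfrac12\sigma\kappa z_0^2+\sum_{k\ge1}\Big[\sigma\chi_k\theta_k^2+\tfrac12\mu_k''(s_kc_k)(z_k-\nu_k\theta_k)^2\Big]+\sum_{1\le k<l}\beta_{kl}\Theta_{lk}^2.$$

The numbers $\beta_{kl}$ are the same as for $\mathcal D_0$. By (9), this form has an inverse of size $O(1)$. The implicit function theorem gives the first two assertions, and shows that the derivatives of $E$ up to order four are $O(1)$.

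To first order in $(t,\rho)$, the critical point is

$$z_0=\sigma\rho/\kappa,\qquad\theta_k=\sigma t_k/\chi_k,\qquad z_k=\nu_k\theta_k,\qquad\Theta_{lk}=0\quad(1\le k<l).\tag{13}$$

A second-order error in a critical point changes the value only at fourth order. So the Taylor polynomial of $E$ of degree three is obtained by inserting (13) in (11). This gives the linear and quadratic terms of (12).

To find the cubic terms free of $t_0$ and $\rho$, set $t_0=\rho=0$. Then $z_0=0$ and $\Theta=\theta e_0^T-e_0\theta^T$, where $\theta=\sum_{k\ge1}\theta_ke_k$. The entries $1,\dots,r$ of $u_0$ have no quadratic part, so $\langle t,u_0\rangle$ has no cubic part. For a diagonal matrix $\Delta$, each $u_k^T\Delta u_k$ is even in $\theta$, and the values and second derivatives prescribed in H1 and H2 are diagonal. The off-diagonal part of $\widehat M'(s_kc_k)$ contributes $z_k$ times an odd function of $\theta$, which has no cubic part either. What remains is

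$$\sum_{k\ge1}\big[\mu'(s_kc_k)\,z_k\theta_k^2+O(1)\,z_k^3\big].$$

Since $\mu'$ is even, (13) and the definition of $\nu_k$ turn the first term into $-2\sigma\gamma t_k^3/\kappa$. The second is $O(\gamma^3)t_k^3$. □

We can now prove the theorem.

**Proof of Theorem 2.** Let $X$ be $\tau$-stationary for $(H,G)$ with $\tau=\delta^4$, and let $\Lambda$ be as in (2). The pair satisfies (2) for the base data with error $O(\gamma)$. Lemma 4 provides signs $s_k$ and a point $\xi=O(\gamma^{2/3})$. Put $\sigma=s_0$ and $v=X_\sigma u_0$, so that $v=O(\gamma^{1/3})$.

By (2), the Lagrangian $q(X)-\langle\Lambda,X^TX-I\rangle$ has gradient $O(\tau)$. The same is true in the variables $\xi$ and $w_k=Xu_k$, in which it reads

$$\sum_k\big[\lambda_k+w_k^T(H-\lambda_kI)w_k-2w_k^TGu_k\big].$$

This is a separate quadratic in each block of each $w_k$. For every block except $v$, its Hessian has an inverse of size $O(1)$. Replacing those blocks by their critical values moves them by $O(\tau)$, and leaves

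$$\mathcal D(\xi)-z_0\|v\|^2-2\langle G_\sigma^Tv,u_0\rangle+v^T(H_\sigma-\sigma I)v,$$

whose gradient in $(\xi,v)$ is again $O(\tau)$. Eliminating $\xi$ by Lemma 5, we find that

$$\Psi(v)=E(G_\sigma^Tv,\|v\|^2)+v^T(H_\sigma-\sigma I)v$$

satisfies $\nabla\Psi(v)=O(\tau)$. By (10) and (12), the terms $\gamma^2(a_k^Tv)^2/\chi_k$ cancel exactly, and

$$\Psi(v)=E(0)-\frac{2\sigma}\kappa\,\delta^4\,\Phi(v/\delta)+E_1+E_2+E_3.$$

Let $\varrho=\max\{\|v\|,\delta\}$, which is $O(\gamma^{1/3})$. For $k\ge1$, the function $t_k=\gamma a_k^Tv$ is $O(\gamma\varrho)$ and has gradient $O(\gamma)$. The functions $t_0$ and $\rho=\|v\|^2$ are $O(\varrho^2)$ and have gradients $O(\varrho)$. Hence

$$\nabla_vE_1=O(\gamma^2\delta\varrho^2),\qquad\nabla_vE_2=O((\gamma+\varrho)^2\varrho^3),\qquad\nabla_vE_3=O((\gamma+\varrho)^4\varrho^3).$$

All three are $O(\gamma^{2/3}\varrho^3)$. For $x=v/\delta$ we conclude that

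$$\|\nabla\Phi(x)\|=O\big(\gamma^{2/3}(1+\|x\|^3)\big).$$

On the other hand, $\|\nabla\Phi(x)\|\ge\frac12\|x\|^3-O(1)$ by (5). For small $\gamma$ this forces $x=O(1)$, and then $\|\nabla\Phi(x)\|\le\varepsilon/2$.

The eigenvalue $\lambda_0$ is the one of least modulus, it is separated from the others by $\zeta/2$, and $u_0$ is close to $e_0$. So $x$ can be computed from $X$, to any accuracy, in polynomial time. By Lemma 3, finding $X$ is CLS-hard.

Finally, put $A=(I+H/100)^{1/2}$ and $B=A^{-1}G/100$. Then $R_f=R_q/100$ and $\|A-I\|_2<1/100$. Condition (3) is unaffected by this shift and scaling. It holds with room to spare for the base data, because $\sigma_{\min}(G^0)^2=6nw+O(\zeta)\ge0.8$ and $\|PH^0\|_2\le1/10$. It therefore survives the perturbation and the rounding. Completeness on the class (3) follows from Lemma 1. □

## 4. The weighted problem, with an application to local minimizers

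With two weights the complexity can be determined without restricting the data, and hardness shows in the leading digits.

**Theorem 3.** *Computing an $\varepsilon$-stationary point of (1), with $\varepsilon$ given in binary, is PLS-complete. It is also PLS-hard to compute $\widetilde X$ with $\|\widetilde X-X\|_\infty\le1/3$ for some $\varepsilon$-stationary $X$, and hence for some exactly stationary $X$. Both statements hold for $m=n$ and symmetric $A,C$ with $\|A-I\|_2,\|C-I\|_2\le1/100$.*

We first pass from Theorem 1(b) to a polynomial of degree five on the orthogonal group, and then from polynomials to (1).

### 4.1. A hard polynomial on the orthogonal group

Let $\mathbb T^N$ be the set of $y=(y_1,\dots,y_N)$ with each $y_j$ on the unit circle of $\mathbb R^2$. An *angular derivative* is the derivative obtained by rotating one $y_j$.

**Lemma 6.** *From an instance of Theorem 1(b), one can compute $\tau>0$ and a circuit of additions, multiplications and constants that evaluates a polynomial $\mathcal G(y)$, with all gate values $O(1)$ on $\mathbb T^N$, such that the following holds. If all angular derivatives of $\mathcal G$ at $y\in\mathbb T^N$ have modulus at most $\tau$, then a solution can be computed from any $\widetilde y$ with $\|\widetilde y-y\|_\infty\le0.48$.*

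**Proof.** Let $S_K$ be the $K$th iterate of $S(t)=(3t-t^3)/2$. It is an odd increasing self-map of $[-1,1]$. We have $S(t)\ge11t/8$ on $[0,\frac12]$, and

$$1-S(t)\le\tfrac32(1-t)^2,\qquad0\le S_K'\le(\tfrac32)^K(1-S_{K-1}^2).$$

So on $[\frac12,1]$ both $1-S_K$ and $S_K'$ are at most $c_1\exp(-c_22^K)$, with absolute constants $c_1,c_2>0$.

Write $y_j=(\cos\theta_j,\sin\theta_j)$ for $j=1,2$. Let $L$ be a large power of two, put $h=\pi/L$, and call the points of $h\mathbb Z^2$ nodes. In this proof "polynomial" refers to $\ell$ and $\log L$. Call a parity $\alpha\in\{0,1\}^2$ *good* at $\theta$ if $(-1)^{\alpha_j}\cos L\theta_j\ge-\frac12$ for $j=1,2$. Some parity is good at every $\theta$.

For each $\alpha$ consider the following polynomial-time procedure. It finds the nearest node of parity $\alpha$ by bisection. Each step tests the sign of a linear form in $y_j$ that vanishes approximately at a grid angle of the opposite parity. The procedure outputs the index of the node. It also outputs the coefficients of an affine function $A_\alpha(y_1,y_2)$ whose value and angular gradient at the node agree with those of $\varphi$ up to $h^2$. We scale the linear forms so that they take values in $[-1,1]$ whatever their coefficient bits are. Where $\alpha$ is good, $\theta_j$ is at least $h/3$ away from the grid angles of opposite parity. So all tested values have modulus at least an absolute constant times $h$.

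Turn the procedure into an arithmetic circuit. Replace a sign test of $t$ by $(1+S_K(t))/2$, conjunction by multiplication, and negation by $b\mapsto1-b$. All bits remain in $[0,1]$, and all gate derivatives are at most $2^{K\cdot\mathrm{poly}}$. Where $\alpha$ is good, a multiple of $\log L$ iterations of $S$ brings each tested value to modulus at least $\frac12$. Induction over the tests then shows that the errors of the bits, and their derivatives, decrease doubly exponentially in $K$. For a polynomially large $K$ we obtain

$$A_\alpha-\varphi=O(h^2),\qquad\nabla(A_\alpha-\varphi)=O(h)\qquad\text{where $\alpha$ is good}.$$

Elsewhere these quantities are at most $2^\Pi$, for a polynomial $\Pi\ge\log_2L$.

Now use the partition of unity

$$\omega_\alpha=\prod_{j=1,2}\tfrac12\big(1+(-1)^{\alpha_j}S_J(\cos L\theta_j)\big),$$

in which $\cos L\theta_j$ is computed by iterating $t\mapsto2t^2-1$. Choose $2^J$ of the order of a large constant times $\Pi$. Where $\alpha$ is not good, $\omega_\alpha$ and $\|\nabla\omega_\alpha\|$ are at most $h2^{-\Pi}$. Everywhere, $\nabla\omega_\alpha=O(\Pi L)$. Therefore

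$$\nabla\Big(\sum_\alpha\omega_\alpha A_\alpha-\varphi\Big)=\sum_\alpha\big[\omega_\alpha\nabla(A_\alpha-\varphi)+(A_\alpha-\varphi)\nabla\omega_\alpha\big]=O(\Pi h).$$

Fix $L$ so that this quantity, and the variation of $\nabla\varphi$ over a distance $2h$, are at most $\varepsilon/8$.

Let $b_3,\dots,b_N$ be the arithmetized index bits of the four procedures, and put

$$\mathcal G=\sum_\alpha\omega_\alpha A_\alpha+\beta\sum_{j\ge3}\langle y_j,(1-b_j,b_j)\rangle.$$

Take $\beta>0$ small, and then $\tau$ small. At a point as in the statement, $\|\nabla\varphi(\theta)\|\le\varepsilon/2$. For each bit of a good parity, $y_j$ is within $1/100$ of $\pm e_1$ or of $\pm e_2$, according as the bit is $0$ or $1$. The entry of $\widetilde y_j$ of larger modulus reveals the bit. We thus read off four nodes, at one of which $\|\nabla\varphi\|\le5\varepsilon/8$, and we select a solution by evaluating $\nabla\varphi$. □

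**Lemma 7.** *From an instance of Theorem 1(b), one can compute $\tau>0$ and a polynomial $\mathcal P$ of degree five on square matrices with the following property. A solution can be computed from any matrix that is within $1/3$, in every entry, of a $\tau$-stationary point of $\mathcal P$.*

**Proof.** *Step 1: the gates.* Rescale the circuit of Lemma 6 so that its input is $x_0=y/2$ and its gates are $x_k=p_k(x_0,\dots,x_{k-1})$ for $1\le k\le s$. Here $\deg p_k\le2$, all values on $\mathbb T^N$ lie in $[-\frac12,\frac12]$, and $x_s=\mathcal G/O(1)$. Using geometrically decreasing weights, as in [13], put

$$p(x)=\|x_0\|^2+\sum_{k=1}^s\rho^k(x_k-p_k)^2+\rho^{s+1}x_s,\qquad q(x,y)=p(x)-\langle y,x_0\rangle.$$

With $r_0=x_0-y/2$ and $r_k=x_k-p_k$, the function $q$ equals $\sum_k\rho^k\|r_k\|^2+\rho^{s+1}x_s$ plus a constant for $y\in\mathbb T^N$.

Suppose that $x$ is a $\rho^{s+2}$-KKT point of $q(\cdot,y)$ and that the angular derivatives of $q$ have modulus at most $\rho^{s+2}$. We have $\partial_{x_k}q=\rho^k(2r_k+O(\rho))$. Assume inductively that the earlier variables are within $O(\rho)$ of the true gate values. Then $|p_k|\le\frac34$, and the KKT conditions exclude $|x_k|\ge1-\rho^{s+2}$. Hence $|\partial_{x_k}q|\le\rho^{s+2}$ and $r_k=O(\rho)$. The same argument for $x_0$ starts the induction.

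Now rotate one $y_j$, and move $x$ so that every $r_k$ stays fixed. The velocity $\dot x$ is $O(1)$, so $\rho^{s+1}\dot x_s=\dot q=O(\rho^{s+2})$. Moreover, $\dot x_s$ differs by $O(\rho)$ from its value at the true gate values. The angular derivatives of $\mathcal G$ are therefore $O(\rho)$.

Fix $\rho$ small and apply Lemma 2 to $p$, with tolerance $\rho^{s+2}$. We obtain $F$ and $\eta$ such that Lemma 6 applies to $y\in\mathbb T^N$ whenever the $v$-gradient and the angular derivatives of

$$F(v)-\eta\langle y,x_0\rangle\tag{14}$$

are small enough. By adding unused circles, and possibly one variable $v_i$ with a term $v_i^4/4$, we may assume that $v\in\mathbb R^{2N}$.

*Step 2: the torus.* Let $Y$ have order $2N$, and let $y(Y)$ be its vector of column sums divided by $\sqrt2$. Put $D=\operatorname{diag}(1,2,\dots,2N)$, $D'=\operatorname{diag}(1,1,2,2,\dots,N,N)$ and

$$g(v,Y)=\delta_1^{-1}\mathrm{Tr}(Y^TDYD')-\eta\langle y(Y),x_0\rangle.$$

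The first term is Brockett's function [18]. Suppose that $\nabla F+\partial_vg=O(\delta)$ and that $Y$ is $O(\delta)$-stationary for $g(v,\cdot)$, where $\delta$ is chosen after $\delta_1$.

By Lemma 2(i), $v=O(1)$ independently of $\delta_1$. Hence $K=YD'Y^T$ satisfies $DK-KD=O(\delta_1)$, so $K$ is diagonal up to $O(\delta_1)$. From $KY=YD'+O(\delta)$ we get $(K_{aa}-D'_{cc})Y_{ac}=O(\delta_1)$. Thus, up to $O(\delta_1)$, each row of $Y$ is supported on one pair of columns $\{2j-1,2j\}$. By orthogonality, each pair supports exactly two rows, and these form an orthogonal $2\times2$ block. So $y(Y)$ is within $O(\delta_1)$ of a point $y\in\mathbb T^N$.

Rotating a pair of columns rotates the corresponding part of $y(Y)$ and leaves Brockett's function unchanged. Hence the $v$-gradient and the angular derivatives of (14) at $(v,y)$ are $O(\delta_1)$.

An approximation of $Y$ within $1/3$ identifies the two rows of each pair, because $\sqrt2/3<1/2$. Summing only those rows gives $y$ with entrywise error $\sqrt2/3+O(\delta_1)\le0.48$. Fix $\delta_1$ accordingly.

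*Step 3: the Euclidean variables.* Write $X=\begin{pmatrix}u&Z\\E&Y\end{pmatrix}$ with $u\in\mathbb R$, and put $v=E/\delta$. Define

$$\mathcal P(X)=-\psi(u)+\delta^5u\,\big(F(v)+g(v,Y)\big),\qquad\psi'(u)=(1-u^2)^2.$$

Let $X$ be $\delta^6$-stationary. Then $\psi'(u)=\|E\|^4+O(\delta^6)$, and the lower left block of $R_{\mathcal P}$, divided by $\delta^4$, gives

$$u^2(\nabla F+\partial_vg)+\delta u\,(\partial_Yg)Z^T+\delta\big(\|v\|^4-\delta(F+g)\big)v=O(\delta^2).\tag{15}$$

Here $\partial_vg$, $\delta\,\partial_Yg$ and $\delta v$ are $O(1)$, and $F+g=O(1+\|v\|^4)$. Taking the inner product with $v$ and using Lemma 2(i), we obtain

$$u^2\|v\|^4/O(1)+\tfrac12\delta\|v\|^6\le O(1+\|v\|).$$

Since $\delta\|v\|^2\ge\|E\|^2$ and $u^2+\|E\|^2\ge\frac12$, it follows that $v=O(1)$. Then $E$ and $Z$ are $O(\delta)$, while $u^2=1+O(\delta^2)$ and $Y^TY=I+O(\delta^2)$. Now (15) gives $\nabla F+\partial_vg=O(\delta)$. The lower right block of $R_{\mathcal P}$ is therefore $\delta^5uR_{g(v,\cdot)}(Y)+O(\delta^6)$. So the hypotheses of Step 2 hold. □

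### 4.2. From polynomials to the Procrustes problem

Write a square matrix as $X=\begin{pmatrix}U&Z\\E&Y\end{pmatrix}$ with $U$ of order $r$, and now let $D=\operatorname{diag}(1,\dots,r)$.

**Lemma 8.** *Let $a,b,c$ be polynomial maps of bounded degree, let $H$ be symmetric with $\|H\|_2\le\frac12$, and let*

$$f(X)=-\mathrm{Tr}(DU)+\tfrac12\mathrm{Tr}(E^THE)+\delta\langle b(Y),E\rangle+\delta\langle a(Y),Z\rangle+\delta^2c(X).$$

*If $\delta$ is small and $X$ is $\delta^3$-stationary for $f$, then there is $S=\operatorname{diag}(s_1,\dots,s_r)$, with $s_j=\pm1$, such that $Y$ is $O(\delta)$-stationary for*

$$\varphi_S(Y)=c(\operatorname{diag}(S,Y))-\tfrac12\sum_jw_j^T(js_jI+H)^{-1}w_j.$$

*Here $w_j$ is the $j$th column of $w(Y)=b(Y)-Ya(Y)^TS$.*

**Proof.** The two left blocks of $R_f$ give $UD-DU^T=O(\delta)$ and $HEU^T+ED=O(\delta)$. Since $\|H\|_2\|U\|_2\le\frac34$, the second relation gives $E=O(\delta)$. So $U^TU=I+O(\delta^2)$. The first relation then gives $DU=U^TD+O(\delta)$, and hence $UD^2=D^2U+O(\delta)$. Therefore $U=S+O(\delta)$ for some sign matrix $S$. By orthogonality, $Z=-SE^TY+O(\delta^2)$ and $Y^TY=I+O(\delta^2)$.

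Expanding the lower left block one order further gives

$$HE+EDS=-\delta w(Y)+O(\delta^2).\tag{16}$$

The lower right block of $\nabla f\,X^T$ is thus

$$-EDSE^T+\delta Ya^TSE^T+(\partial_Yf)Y^T+O(\delta^3).$$

Up to $O(\delta^3)$, its antisymmetric part is that of $(\partial_Yf-\delta ESa)Y^T$. To the same accuracy, $\partial_Yf-\delta ESa$ is the $Y$-gradient, at fixed $E$, of $\delta\langle w(Y),E\rangle+\delta^2c(\operatorname{diag}(S,Y))$. By (16), this gradient is $\delta^2\nabla\varphi_S(Y)+O(\delta^3)$. Hence $R_{\varphi_S}(Y)=O(\delta)$. □

**Lemma 9.** *Given a polynomial $g$ of bounded degree on $m\times m$ matrices and $\varepsilon>0$, one can compute $\tau>0$ and an instance of (1) of the form described in Theorem 3, such that the trailing $m\times m$ block of every $\tau$-stationary point is $\varepsilon$-stationary for $g$.*

**Proof.** Reductions of this kind can be composed, and we proceed in four steps. Let $Y_i$ denote the $i$th column of $Y$. In each step $T$ is a large number, fixed before $\delta$.

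*Step 1: lowering the degree.* Suppose $k=\deg g\ge3$. Each matrix $e_ae_b^T$ is half the difference of two signed permutation matrices. So we can write

$$g=c+\sum_{j=1}^rg_j\,Y_{i_j}^TP_jY_{l_j},$$

with $P_j$ orthogonal, $\deg c\le k-1$ and $\deg g_j\le k-2$. Apply Lemma 8 with $H=0$. Take $TjP_jY_{l_j}$ as the $j$th column of $b$, and $T^{-1}g_je_{i_j}^T$ as the $j$th row of $a$. Then $\deg f\le k-1$ and

$$\varphi_S=g-\sum_js_j\Big(\frac{jT^2}2\|Y_{l_j}\|^2+\frac{g_j^2\|Y_{i_j}\|^2}{2jT^2}\Big).$$

Thus $R_{\varphi_S}=R_g+O(T^{-2})$. After a bounded number of repetitions, $g$ is quadratic.

The next two steps use Lemma 8 twice, as follows. Let $X'$ have order $m'>m$. Denote its leading block of order $m'-m$ by $U'$, its last $m$ columns by $V$, and its trailing block by $Y$. Let $g_1(Y)$ and $b_j(V)\in\mathbb R^{m'}$ be linear. Apply the lemma with $X'$ in the role of $Y$, with $a=0$ and $c=g_1(Y)-\delta_1^{-2}\sum_iiU'_{ii}$. Then apply it to $\delta_1^2\varphi_S(X')$, with $H=0$ and $a=b=0$. We fix $\delta_1$ first and $\delta$ afterwards. The outcome is an objective

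$$\tfrac12\mathrm{Tr}(E^THE)+\delta\sum_j\langle b_j(V),Ee_j\rangle+\text{linear terms},\tag{17}$$

whose approximate stationary points have trailing blocks that are approximately stationary, for some signs $s_j$, for

$$g_1(Y)-\tfrac12\sum_jb_j(JY)^T(js_jI+H)^{-1}b_j(JY),\qquad J=\binom0{I_m}.\tag{18}$$

*Step 2: symmetric coefficients.* Let $g=g_1+\operatorname{vec}(Y)^TQ\operatorname{vec}(Y)$ with $g_1$ linear and $Q$ symmetric. Take $r=1$, $m'=m^2+m$ and $H=\operatorname{diag}(2Q/T^2,0)$. Split $\mathbb R^{m'}$ into $m+1$ groups of $m$ coordinates. Let $P_i$ be the symmetric permutation matrix that exchanges group $i$ with the last group, and put $b_1(V)=T\sum_iP_iVe_i$. Then $b_1(JY)=T\binom{\operatorname{vec}Y}0$, and (18) equals $g-\frac12s_1T^2\|Y\|^2$ plus a form with coefficients $O(T^{-2})$. As the $P_i$ are symmetric, polarization writes (17) as a linear function plus terms $(Xn)^TQ'(Xn)$, with vectors $n$ and symmetric matrices $Q'$.

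*Step 3: a single quadratic term.* We may now assume that $g=g_1+\sum_{j=1}^r(Yn_j)^TQ_j(Yn_j)$, with $Q_j$ symmetric. Put $\lambda_k=k/(2r)$ and solve the nonsingular Cauchy system

$$\frac{T^2}{2r}\sum_{k=1}^r\frac{\lambda_k^3}{j^2-\lambda_k^2}B_k=Q_j,\qquad j=1,\dots,r.$$

For large $T$ we have $\|B_k\|_2\le\frac12$. The $2r$ matrices $((I\pm B_k)/(2r))^{1/2}$, stacked vertically, form an isometry from $\mathbb R^m$ to $\mathbb R^{2rm}$. Let $H$ act as $\pm\lambda_k$ on the corresponding blocks, and change orthonormal coordinates so that the isometry becomes $J$. Then

$$J^TH(js_jI+H)^{-1}HJ=\frac1r\sum_k\frac{js_j\lambda_k^2I-\lambda_k^3B_k}{j^2-\lambda_k^2}.$$

Take $b_j(V)=THVn_j$. Then (18) equals $g$ plus a function of $Y^TY$, whatever the signs are. The objective (17) has the form $\frac12\mathrm{Tr}(X^TH_1XH_2)+\langle G,X\rangle$, where $H_1=\operatorname{diag}(0,H)$ and $H_2$ is symmetric.

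*Step 4: least squares form.* For small $\beta>0$, put

$$A=(I+\beta H_1)^{1/2},\qquad C=(I+\beta H_2)^{1/2},\qquad B=-\beta^2A^{-1}GC^{-1}.$$

Then $\|AXC-B\|^2$ is $2\beta^2$ times the last objective, plus a function of $X^TX$, plus $\beta\,\mathrm{Tr}(X^TH_1X)$. Since $X$ is square, $XX^T=I+O(\tau)$, so the last term contributes only $O(\tau)$ to the residual. □

**Proof of Theorem 3.** Apply Lemma 9 to the polynomial of Lemma 7. Passing to a trailing block does not increase entrywise errors, so both hardness statements follow from Theorem 1(b). Membership in PLS is Lemma 1. □

### 4.3. Local minimizers of the unbalanced problem

**Theorem 4.** *For $C=I$ and $m=2n$, it is PLS-hard to compute a matrix within $1/4$, in every entry, of a local minimizer of (1). The same holds for a stationary point $X$ with $f(X)\le f(X^0)$, where $X^0\in\Omega$ is part of the input.*

**Proof.** Take a hard instance $(A,B,C,\varepsilon)$ from Theorem 3. Multiply $C$ by $0.99$ and divide $A$ by $0.99$, so that the spectrum of $C$ lies in $[0.98,0.9999]$. For a small $\delta$, choose a rational symmetric $T$ close to $((I-C)(I+C)^{-1})^{1/2}$, so that

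$$X^0=\binom{X_1^0}{X_2^0}=\binom{2T}{I-T^2}(I+T^2)^{-1}\in\Omega$$

satisfies $X_2^0=C+O(\delta)$. Then $\|X_1^0\|_2\le\frac14$. Consider the unbalanced objective

$$f(X)=\|X_1-X_1^0\|^2+\delta^2\|AX_2-B\|^2.$$

We claim that $X_1=X_1^0+O(\delta)$ for both kinds of points. If $f(X)\le f(X^0)$, this is immediate.

Let $X$ be a local minimizer. Suppose that $X_2$ has a singular value $\sin\theta\le\frac14$, with right and left singular vectors $w$ and $z$. Write $X_1w=(\cos\theta)p$ with $\|p\|=1$. Rotate $X$ from the left in the plane spanned by $\binom p0$ and $\binom0z$. The second derivative of $f$ along this curve is

$$2\sin^2\theta-2\cos\theta\,(\cos\theta-p^TX_1^0w)+O(\delta^2)<0,$$

a contradiction. So $\sigma_{\min}(X_2)>\frac14$. The lower left block of $R_f(X)=0$ gives $X_2(X_1-X_1^0)^T=O(\delta^2)$, and the claim follows.

Now write $X_2=Y\widetilde C$ with $Y$ orthogonal and $\widetilde C=(I-X_1^TX_1)^{1/2}=C+O(\delta)$. Varying $Y$ alone keeps $X$ feasible, so $Y$ is stationary for $\|AY\widetilde C-B\|^2$. For small $\delta$, it is $\varepsilon$-stationary for the weighted instance. Since $\|X_2-Y\|_\infty\le0.03$, an approximation of $X$ within $1/4$ gives one of $Y$ within $1/3$, and Theorem 3 applies. □

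## 5. Conclusions

We have shown that reaching a stationary point of a Procrustes problem is as hard as general forms of local search. Unless CLS is solvable in polynomial time, no algorithm reaches an arbitrary stationary point of the unbalanced problem in time polynomial in the input length and $\log(1/\varepsilon)$. For the weighted problem the same task is PLS-complete. Since KKT points of smooth functions on polytopes can be found in CLS [12], the move from polytopes to the Stiefel manifold strictly increases the complexity, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

These are worst-case statements about data with polynomially many digits, and they do not conflict with the good performance reported in [1] on random examples. For $C=I$ and data outside the class (3), the problem of finding any stationary point is CLS-hard and lies in PLS, and its exact complexity remains open.
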